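# Fitting Polynomials with Exponential Sums: Stability Costs an Asymptotic Factor of 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recurrent architectures weight their past by a sum of exponentials. Zhang, Lin, Song and Dhillon support the Fourier Recurrent Unit by showing that about $d$ Fourier terms fit any polynomial of degree $d$ on an interval. We determine how far this count can be lowered, in the worst case over bounded polynomials of large degree.

For stable sums, whose exponents have nonpositive real part, no constant fraction can be saved at all accuracies. For every $\kappa<1$ and all large $d$, the Chebyshev polynomial of degree $d$ is at $L^2$ distance at least $\epsilon(\kappa)>0$ from every stable sum with $\kappa d$ terms, whatever the frequencies, decay rates and coefficients.

If the exponents may be arbitrary complex numbers depending on the target, then $(2/3+o(1))d$ terms suffice for any uniform error $e^{-o(d)}$. The constant $2/3$ is optimal: any smaller constant leaves an $L^2$ error bounded away from zero.

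## 1 Introduction

A recurrent network stores its history in a state of fixed size. Several architectures do this by keeping weighted sums of past hidden states. The Statistical Recurrent Unit (SRU) [OPS17] uses exponentially decaying weights, and the Fourier Recurrent Unit (FRU) [ZLSD18] uses sinusoids. Linear state space models use products of the two. In each case the read-out weights the past by an exponential sum, and the number of terms measures the size of the state.

Zhang, Lin, Song and Dhillon compare such bases by their ability to fit polynomials. Building on [CKPS16], they show that $d+O(1)$ Fourier terms approximate every polynomial of degree $d$ arbitrarily well [ZLSD18, Lemma 4.2]. Their frequencies are tiny and equally spaced, so all the work is done by the coefficients. A sum with $k$ free exponents has $2k$ parameters, and one might hope to halve the count by choosing the exponents well. One might hope for more if a small constant error is acceptable.

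In this paper we find the exact asymptotic saving. Our contributions are as follows.

- **Stable sums save nothing.** For every $\kappa<1$ and all large $d$, a stable sum with $\kappa d$ terms has $L^2$ error at least $\epsilon(\kappa)>0$ on the Chebyshev polynomial of degree $d$ (Theorem 4.1). We assume no band limit, frequency gap or coefficient bound. The result extends to time-invariant linear recurrences whose gradient over the horizon is bounded by a constant.
- **Unrestricted sums save one third.** With growing terms allowed, and exponents depending on the target, $\frac23d+O(d^{3/4}\log^{1/4}(d/\epsilon))$ terms fit every polynomial of degree $d$ bounded by $1$, with uniform error $\epsilon$. This holds for $e^{-cd}\le\epsilon\le1$, and the terms have size $(d/\epsilon)^{O(1)}$ (Theorem 5.1).
- **They save no more.** For every $\kappa<2/3$ and all large $d$, some bounded polynomial of degree $d$ is at constant $L^2$ distance from all sums with $\kappa d$ terms (Theorem 5.4).

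Like Section 4 of [ZLSD18], these results concern the weighting functions in continuous time. They make no claim about nonlinear feedback or training.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 treats stable sums and Section 5 treats unrestricted sums. Section 6 concludes. The Appendix contains the deferred proofs.

## 2 Related Work

For real exponents the question is classical. A nonzero real sum with $k$ terms has at most $k-1$ zeros, so fitting the Chebyshev polynomial with uniform error below $1$ needs $k\ge d+1$. Counting zeros gives nothing once the terms may oscillate.

For Fourier sums, the closest earlier results are endpoint inequalities. Erdélyi [Erd16, Theorem 2.3] proved $\|x\|_\infty\le\frac{\pi k}{2}\|x\|_2$ on $[0,1]$. Some polynomial of degree $d$ has $\|Q\|_\infty=(d+1)\|Q\|_2$, so this gives $k\ge(2/\pi-o(1))d$ at uniform error $o(1/d)$. At constant error it gives no bound that grows with $d$. R. Zhang [Zha26] bounds the growth of a Fourier sum outside the interval, with an exponent that is optimal up to a constant factor. Theorem 4.1 reaches the sharp constant $1$, holds at constant error, and allows damping.

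Polynomial memories appear in [VKE19, GDE+20]. Ran-Milo et al. [RLC+24] separate real from complex state space models through their dimension and parameter size. François, Orvieto and Bach [FOB25] bound how well a stable recurrence can imitate a delay.

On the constructive side, Prony's method fits $2k$ generic samples with $k$ exponentials. Chunaev and Danchenko [CD16] study the analogous matching of Taylor coefficients. Beylkin and Monzón [BM05] compute short exponential sums from Hankel matrices and observe large savings over Fourier expansions. We know of no earlier bound below $(1-o(1))d$ that holds for all bounded polynomials.

Several of our tools are borrowed. Building a function with prescribed zeros from a subharmonic function is the strategy of Beurling–Malliavin theory [BM67], and we carry it out with Hörmander's estimate. Claim 4.4 uses the Calderón–Zygmund decomposition and a duality argument in the style of Fefferman and Stein [FS71]. Lemma 5.2 adapts an idea of Banks, Kulkarni, Mukherjee and Srivastava [BKMS19], who bound eigenvalue condition numbers by an area computation after a random perturbation. The Gaussian sampling kernel is standard [Qia03], and the Hankel rank bound goes back to Kronecker.

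**Notation.** Let $\mathcal P_d$ be the set of real polynomials of degree at most $d$ that are bounded by $1$ on $[0,1]$. Let $T_d$ be the Chebyshev polynomial. Approximation errors are measured on $[0,1]$ unless stated otherwise. We write $\hat g(z)=\int g(t)e^{izt}dt$. The unit point mass at $\zeta$ is $[\zeta]$, and $ds$ is Lebesgue measure on $\mathbb R\subset\mathbb C$. The Laplacian $\Delta$ is taken in the sense of distributions.

## 3 Exponential Sums in Recurrent Units

Rescale the time horizon to $[0,1]$. For $S\subset\mathbb C$, let
$$\mathcal E_k(S)=\Big\{\sum_{j=1}^kc_je^{\lambda_jt}:\ c_j\in\mathbb C,\ \lambda_j\in S\Big\}.$$
The SRU corresponds to $S=(-\infty,0)$. The FRU corresponds to $S=i\mathbb R$, where a cosine counts as two terms. A sum is *stable* if all its exponents satisfy $\Re\lambda_j\le0$.

**The baseline.** Both bases fit polynomials with $d+1$ terms.

**Lemma 3.1.** *For $S=i\mathbb R$ and for $S=(-\infty,0)$, every polynomial $Q$ of degree at most $d$ is a uniform limit on $[0,1]$ of sums in $\mathcal E_{d+1}(S)$.*

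*Proof.* The function $e^{-ht}Q\big((1-e^{-ht})/h\big)$ has exponents $-h,\dots,-(d+1)h$. Let $h\to0$ through imaginary or positive values. ∎

This observation is classical. It shows that Theorem 4.4 of [ZLSD18], which asserts that decaying exponentials cannot fit a certain polynomial, is false as stated. That proof assumes that such a sum has at most two zeros, whereas it can have $k-1$.

**The optimal count.** Let $k_S(d,\epsilon)$ be the least $k$ such that every $Q\in\mathcal P_d$ is within $\epsilon$ of some member of $\mathcal E_k(S)$.

**Theorem 3.2.** *With error measured in either the uniform or the $L^2$ norm,*
$$\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac{k_S(d,\epsilon)}d=\begin{cases}1,&S=i\mathbb R,\ (-\infty,0)\text{ or }\{\Re\lambda\le0\},\\ 2/3,&S=\mathbb C.\end{cases}$$
*The same holds with $\liminf$ in place of $\limsup$.*

The first case follows from Lemma 3.1 and Theorem 4.1. The second follows from Theorems 5.1 and 5.4.

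## 4 Stable Sums

**Theorem 4.1.** *For every $0<\kappa<1$ and $\Gamma\ge0$ there are $\epsilon>0$ and $d_0$ such that, for $d\ge d_0$, $k\le\kappa d$ and $x\in\mathcal E_k(\{\Re\lambda\le\Gamma\})$,*
$$\int_0^1|T_d(2t-1)-x(t)|^2dt\ge\epsilon^2.$$

The bound passes to limits. It therefore covers the impulse response $c^\top e^{At}b$ of every $k\times k$ matrix with $\|e^A\|\le e^\Gamma$: the eigenvalues have real part at most $\Gamma$, and a small perturbation of the Schur form makes them distinct without increasing their real parts. Here $e^A$ is the Jacobian of the final state with respect to the initial state.

The idea of the proof is that $T_d$ oscillates at frequency $\omega\gg d$ at distance about $(d/\omega)^2$ from an endpoint. For many such $\omega$, we build a smooth filter that annihilates $x$ but detects this oscillation. The error must then have energy near all of these frequencies.

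### 4.1 Constructing a Filter

**Lemma 4.2.** *Let $0<\delta<1/8$. There are $c,C>0$, depending only on $\delta$, with the following property. Suppose that $\Im\zeta_j\le0$ for $1\le j\le k$, and that $k\le(1-8\delta)d$. Then there is a set $\mathcal W\subset[5d/\delta,Cd]$ of measure at least $d$ such that, for each $\omega\in\mathcal W$, some continuous $g$ supported in $[0,1-4\delta]$ satisfies*
$$\hat g(\zeta_j-\omega)=0\ \ (1\le j\le k),\qquad|\hat g(s)|\le C(1+|s|)^{-5}\ \ (s\in\mathbb R),\qquad|g(a)|\ge c.$$
*Here $a\in(0,1/2)$ is defined by $a(1-a)=(d/\omega)^2$.*

We need three claims. The first spreads a point mass over the real line, and is proved in Appendix B.

**Claim 4.3.** *For $w>0$ there is a function $\rho_w(z)=\rho_1(z/w)$, harmonic off $\mathbb R$, with $0\le\rho_1(z)\le O(\log(2+1/|z|))$, such that*
$$\tfrac1{2\pi}\Delta\rho_w=\mu_w(s)\,ds-[0],\qquad0\le\mu_w(s)\le\tfrac1\pi\min(1/w,\ w/s^2),$$
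*and*
$$\rho_w(s+iy)\le\frac{yw}{2s^2}\Big(1+\frac{w^2}{s^2}\Big)\qquad(|s|\ge w,\ y>0).\tag{1}$$

Let $\nu$ be a finite positive measure on $\mathbb R$. We say that $h$ *sweeps $\nu$ to level $\ell$* if $h\ge0$ is locally integrable on $\mathbb C$, harmonic off $\mathbb R$, and
$$\tfrac1{2\pi}\Delta h\le\ell\,ds-\nu.$$
The next claim handles arbitrary clustering of the frequencies with no logarithmic loss.

**Claim 4.4.** *Let $\nu$ have mass $n$, and let $\ell>0$ and $M\ge1$. There are a function $h$ that sweeps $\nu$ to level $\ell$ and a set $B\subset\mathbb R$ of measure $O(Mn/\ell)$ such that*
$$h(\omega+iy)\le\ell y/M^2\qquad(\omega\notin B,\ y>0).$$
*The implied constant is absolute.*

*Proof.* We first describe one round. Put $\beta=\theta\ell$, where $\theta\le1/4$ is a small absolute constant. Take the maximal half-open dyadic intervals $I$ with $\nu(I)>\beta|I|$. They satisfy $\nu(I)\le2\beta|I|$ and $\sum|I|\le n/\beta$. Outside their union, $\nu\le\beta\,ds$. Define
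$$h_0(z)=\sum_I\int_I\rho_{|I|}(z-s)\,d\nu(s),\qquad\mu=\sum_I\int_I\mu_{|I|}(\cdot-s)\,d\nu(s).$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. For $\varphi\ge0$, the bound on $\mu_w$ gives
$$\int\mu\varphi\le O(1)\sum_I\nu(I)\inf_I\mathcal M\varphi\le O(\beta)\int_{\cup I}\mathcal M\varphi\le O(\sqrt{\beta n})\,\|\varphi\|_{L^2(\mathbb R)}.$$
Hence $\int\mu^2=O(\beta n)$. The excess $\nu'=(\mu-\ell/4)_+\,ds$ has mass at most $\int\mu^2/\ell$, which is at most $n/8$ for small $\theta$. Moreover,
$$\tfrac1{2\pi}\Delta h_0\le\tfrac\ell2\,ds+\nu'-\nu.\tag{2}$$

Remove all points within distance $M|I|$ of some $I$. At each remaining $\omega$, (1) gives $h_0(\omega+iy)\le y\tau(\omega)$, where
$$\tau(\omega)=\sum_I\int_I\frac{|I|}{(\omega-s)^2}\,d\nu(s).$$
The integral of $\tau$ over the remaining set is at most $2n/M$. By Markov's inequality, $h_0(\omega+iy)\le\ell y/(2M^2)$ for all $\omega$ outside a set of total measure $O(Mn/\ell)$.

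Now repeat with $(\nu',\ell/2)$ in place of $(\nu,\ell)$, and continue indefinitely. Round $i\ge0$ has mass at most $8^{-i}n$ and level $2^{-i}\ell$. Its exceptional set has measure $O(4^{-i}Mn/\ell)$, and elsewhere it contributes at most $2^{-i-1}\ell y/M^2$. All widths are at most $n/(\theta\ell)$, so the sum $h$ over the rounds converges in $L^1_{\rm loc}$. The inequalities (2) telescope to the required one. ∎

The last claim turns a subharmonic function into an entire one. Its proof is also in Appendix B.

**Claim 4.5.** *Let $u$ be subharmonic on $\mathbb C$ and harmonic in the upper half-plane, with $u\le\sigma|\Im z|$ for some $0<\sigma\le1$. Suppose that $\Im z_0\ge2$ and $u(z_0)\ge0$. Then there is an entire function $F$ with*
$$F(z_0)=e^{u(z_0)},\qquad|F(z)|\le O(1)(1+|z-z_0|)^3e^{\sigma|\Im z|},$$
*which vanishes at every $\zeta$ with $\frac1{2\pi}\Delta u\ge[\zeta]$. The implied constant is absolute.*

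*Proof of Lemma 4.2.* Put $\kappa=1-8\delta$. Constants $c,C$ may depend on $\delta$.

*Step 1: move the zeros to the real line.* If $\Im\zeta_j<0$, let $G_j(z)=\log|(z-\bar\zeta_j)/(z-\zeta_j)|$ in the lower half-plane and $G_j=0$ elsewhere. Then $G_j\ge0$ and $\frac1{2\pi}\Delta G_j=P_j-[\zeta_j]$, where $P_j$ is the Poisson probability measure of $\zeta_j$ on $\mathbb R$. For real $\zeta_j$, put $G_j=0$ and $P_j=[\zeta_j]$. The measure $\nu=\sum_jP_j$ has mass at most $\kappa d$.

*Step 2: choose a scale with little mass.* Let $N$ be a large integer depending only on $\delta$. The windows $[\delta Rd,4Rd]$ for $R=(5/\delta)^i$, $1\le i\le N$, are disjoint. Fix an $R$ whose window has mass at most $d/N$. Let $\nu_2$ be the restriction of $\nu$ to this window, and let $\nu_1=\nu-\nu_2$. We consider $\omega=d\xi$ with $R\le\xi\le2R$. Note that $\xi^{-2}\le a\le2\xi^{-2}\le\delta$.

*Step 3: sweep both parts.* By Claim 4.3, $h_1(z)=\int\rho_{2d}(z-s)\,d\nu_1(s)$ sweeps $\nu_1$ to level $\kappa/(2\pi)$. For $s$ outside the window, $|\omega-s|\ge(1-\delta)\omega$, and so $(2d)^2/(\omega-s)^2\le\delta$. Thus (1) gives
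$$h_1(\omega+iy)\le\frac{\kappa(1+\delta)}{(1-\delta)^2}\,\frac y{\xi^2}\le(1-4\delta)\frac y{\xi^2}.$$
Apply Claim 4.4 to $\nu_2$ with $\ell=\delta/\pi$ and $M=2R$. It gives a function $h_2$ with $h_2(\omega+iy)\le\delta y/\xi^2$ outside a set $B$ of measure $O(Rd/(N\delta))$. We choose $N$ so that this measure is at most $Rd/2$, and put $\mathcal W=[Rd,2Rd]\setminus B$.

Set $\sigma=\kappa/2+\delta=\frac12-3\delta$ and
$$u=\sigma|\Im z|-h_1-h_2-\sum_jG_j.$$
Since $\frac1{2\pi}\Delta|\Im z|=ds/\pi$, we have $\frac1{2\pi}\Delta u\ge\sum_j[\zeta_j]$. Take the subharmonic representative of $u$. It is harmonic in the upper half-plane, is at most $\sigma|\Im z|$, and satisfies
$$u(\omega+iy)\ge\sigma y-(1-\delta)ay\ge0\qquad(\omega\in\mathcal W,\ y>0).$$

*Step 4: pass to a filter.* Fix $\omega\in\mathcal W$. Apply Claim 4.5 at $z_0=\omega+iy$, with $y\ge2$ to be chosen, and define $g$ by
$$\hat g(z)=F(\omega+z)\,e^{i\sigma z}\Big(\frac{e^{i\delta z/8}-1}z\Big)^8.$$
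By the Paley–Wiener theorem, $g$ is supported in $[0,2\sigma+\delta]=[0,1-5\delta]$. Its transform vanishes at each $\zeta_j-\omega$ and is at most $Cy^3(1+|s|)^{-5}$ in modulus on $\mathbb R$. In particular $|g|\le Cy^3$. Therefore
$$cy^{-8}e^{-(1-\delta)ay}\le|\hat g(iy)|=\Big|\int g(t)e^{-yt}dt\Big|\le\max_{[0,a]}|g|+Cy^3e^{-ay}.$$
The number $a$ is bounded below in terms of $\delta$. We can thus choose $y=y(\delta)$ so that the last term is at most half of the left side. Then $|g(t_0)|\ge c$ for some $t_0\in[0,a]$, with a new constant $c$. Translate $g$ to the right by $a-t_0\le\delta$. This preserves the zeros of $\hat g$ and its modulus on $\mathbb R$. ∎

### 4.2 Testing the Chebyshev Polynomial

*Proof of Theorem 4.1.* Write $\kappa=1-8\delta$. Constants now depend on $\delta$ and $\Gamma$. Reflect the interval, and write
$$e^{\Gamma t}x(1-t)=\sum_jc_j'e^{i\zeta_jt},\qquad\Im\zeta_j\le0.$$
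We have $T_d(1-2t)=\cos(d\psi(t))$, where $\psi(t)=2\arcsin\sqrt t$ and $\psi'(t)=1/\sqrt{t(1-t)}$. Let
$$E(t)=e^{\Gamma t}\big(T_d(1-2t)-x(1-t)\big)\mathbf 1_{[0,1]}(t).$$
Take $\omega=d\xi\in\mathcal W$ and $g$ from Lemma 4.2. The zeros of $\hat g$ give
$$\int g(t)e^{\Gamma t}\cos(d\psi(t))\,e^{-i\omega t}dt=\int g(t)E(t)e^{-i\omega t}dt.\tag{3}$$

The left side has phases $\pm\psi(t)-\xi t$. Their only critical points are $a$ and $1-a$, both for the plus sign, and $1-a$ lies outside $[0,1-4\delta]$. The amplitude is bounded in $C^2$, and $a$ lies in a fixed compact subset of $(0,1/2)$. Near $t=0$ the functions $1/(\pm\psi'-\xi)$ are bounded and monotone, so integration by parts bounds that part of the integral by $O(1/d)$. Stationary phase (Appendix A) applies to the rest. Since $|g(a)|\ge c$, the left side of (3) has modulus at least $c/\sqrt d$ for large $d$.

By Fourier inversion for $g$, the right side of (3) has modulus at most
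$$V(\omega)=C\int|\hat E(-\omega-s)|(1+|s|)^{-5}ds.$$
Young's inequality and Plancherel's theorem give $\int_{\mathbb R}V^2\le C\|E\|_2^2$. Hence
$$C\|E\|_2^2\ge|\mathcal W|\,c^2/d\ge c^2.$$
Removing the factor $e^{\Gamma t}$ changes only the constant. ∎

## 5 Unrestricted Sums

### 5.1 Two Thirds of the Terms Suffice

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. If $d\ge2$ and $C_0\log d\le L\le d/C_0$, then for every $Q\in\mathcal P_d$ there is a real-valued sum $x=\sum_{j=1}^kc_je^{\lambda_jt}$, with $\lambda_j\in\mathbb C$, such that*
$$k\le\tfrac23d+C_0d^{3/4}L^{1/4},\qquad\|Q-x\|_\infty\le e^{-L},\qquad\sum_j\|c_je^{\lambda_jt}\|_\infty\le e^{5L}.$$

In this subsection we move to $[-1,1]$ by an affine change of variable. We put $\Lambda=6L$. We write $A\preceq B$ for $A\le d^{O(1)}B$, with an implied constant independent of $C_0$.

Informally, $Q$ contains frequencies up to $d/\sqrt{1-t^2}$ near the point $t$. A band of frequencies can be represented with one term per sample on the part of the interval where it is present. It can also be represented with one term per two samples on the whole interval. Choosing the cheaper option for each band gives
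$$\frac d\pi\int_{1/2\le|t|\le1}\frac{dt}{\sqrt{1-t^2}}=\frac{2d}3.$$

To control the error between samples, we need a version of Prony's method with bounded terms. The following two lemmas are proved in Appendix C.

**Lemma 5.2.** *Let $|a_n|\le1$ for $0\le n<2m$, and let $0<\epsilon\le1$. There is a sequence $b_n=\sum_{j=1}^mc_jz_j^n$, with $z_j\ne0$, such that $|a_n-b_n|\le\epsilon$ and $|c_jz_j^n|\le16m^3/\epsilon$ for all $j$ and all $0\le n<2m$.*

**Lemma 5.3.** *Let $p(t)=\int P(\omega)e^{i\omega t}d\omega$, and let $\mathcal J$ be an interval of length $W$. Suppose that*
$$\int|P|\preceq e^L,\qquad\int_{\mathbb R\setminus\mathcal J}|P|\preceq e^{-2L}.$$
*Let $0<r\le1$, suppose that $W\preceq1$ and $1/r\preceq1$, and put $W'=W+12\Lambda/r$. Then on $[-1,1]$ the function $p$ is approximated with uniform error $\preceq e^{-2L}$ by an exponential sum whose terms are $\preceq e^{4L}$. The number of terms can be taken to be at most*

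1. *$(1+2r)W'/(2\pi)+O(1)$ in all cases;*
2. *$(a+2r)W'/\pi+O(1)$ if $0<a<1$ and $|p(t)|\preceq e^{-2L}$ for $|t|\le1-a$.*

*Proof of Theorem 5.1.* Put $\eta=L/d$, $\delta=\eta^{1/4}\le1/2$ and $\tau=\eta^2/2$. Bernstein's inequality (Appendix A) gives
$$|Q(s+iy)|\le e^{d|y|/\sqrt{1-s^2}}\quad(|s|<1),\qquad|Q(s+iy)|\le e^{L+d|y|/\eta}\quad(|s|\le1+\tau).\tag{4}$$
Let $f=Q\,\mathbf 1_{[-1-\tau,1+\tau]}$, so that $|f|\le e^L$.

*Step 1: a frequency cutoff.* For $|t|\le1$ define
$$U_{\Omega,r}(t)=\frac1{2\pi i}\,\mathrm{p.v.}\!\int f(t-v)\,e^{i\Omega v-\Lambda v^2/r^2}\frac{dv}v.$$
Suppose that $|t|+r\le1+\tau$, and that $|Q(s+iy)|\le e^{L+(\Omega-2\Lambda/r)|y|}$ whenever $|s-t|\le r$. Then
$$U_{\Omega,r}(t)=\tfrac12Q(t)+O(e^{-5L}).\tag{5}$$
To see this, replace the segment $[-r,r]$ by the other three sides of the rectangle of height $r$ above it. The pole contributes $Q(t)/2$. On those three sides the numerator is at most $e^{L-\Lambda}$ and $|v|\ge r$. The real tails $|v|>r$ also contribute $O(e^{L-\Lambda})$.

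*Step 2: decomposition into bands.* Let $q(a)=(1-(1-a)^2)^{-1/2}$ and $a_j=\frac12(1-\delta)^j$. Let $J$ be the first index with $a_J\le\eta^2$, so that $J=O(\delta^{-1}\log(1/\delta))$. For $0\le j\le J$, put
$$r_j=\delta a_j,\qquad\Omega_j=d\,q(a_{j+1})+2\Lambda/r_j.$$
Also put $(\Omega_{-1},r_{-1})=(0,r_0)$ and $(\Omega_{J+1},r_{J+1})=(\Omega_J+d/\eta,\ r_J)$. All $\Omega_j$ and $1/r_j$ are $\preceq1$. Write $U_j=U_{\Omega_j,r_j}$.

For $0\le j\le J$, the first bound in (4) shows that (5) holds for $U_j$ on $|t|\le1-a_j$, because $1-a_j+r_j=1-a_{j+1}$. The second bound shows that it holds for $U_{J+1}$ on all of $[-1,1]$, because $r_J\le\tau$. Finally, $U_{-1}$ is purely imaginary. With $p_j=U_j-U_{j-1}$, we obtain
$$Q=2\Re\sum_{j=0}^{J+1}p_j+O(e^{-5L})\quad\text{on }[-1,1].\tag{6}$$
For $j\ge1$ we also have $|p_j|=O(e^{-5L})$ on $|t|\le1-a_{j-1}$.

Let $X_j$ be Gaussian with mean $\Omega_j$ and variance $2\Lambda/r_j^2$. Then $\mathbb Ee^{iX_jv}=e^{i\Omega_jv-\Lambda v^2/r_j^2}$, and therefore
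$$p_j(t)=\frac1{2\pi}\int\hat f(-\omega)\big(\Pr[X_j>\omega]-\Pr[X_{j-1}>\omega]\big)e^{i\omega t}d\omega.$$
This formula extends $p_j$ to $\mathbb R$. Since $|\hat f|=O(e^L)$ on $\mathbb R$ and $r_j\le r_{j-1}$, Gaussian tail bounds verify the hypotheses of Lemma 5.3 with
$$r=r_j,\qquad\mathcal J=[\Omega_{j-1}-2\Lambda/r_j,\ \Omega_j+2\Lambda/r_j].$$

*Step 3: counting terms.* By part 1 of Lemma 5.3, $p_0$ needs at most
$$\frac d{2\pi}q(1/2)+O(\delta d+L/\delta)$$
terms. For $1\le j\le J$, part 2 with $a=a_{j-1}$ shows that $p_j$ needs at most
$$(1+O(\delta))\frac d\pi\,a_{j+1}\big(q(a_{j+1})-q(a_j)\big)+O(L/\delta)$$
terms. Similarly, $p_{J+1}$ needs $O(a_Jd/\eta+L/\delta)=O(L/\delta)$ terms. Now
$$\sum_{j=1}^Ja_{j+1}\big(q(a_{j+1})-q(a_j)\big)\le\int_0^{1/2}a|q'(a)|\,da=\frac\pi3-\frac12q(1/2).$$
Also $JL/\delta=O(d\delta^2\log(1/\delta))=O(\delta d)$. The total is thus at most $d/3+O(\delta d)$.

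Taking twice the real part, as in (6), doubles the number of terms. The error is $\preceq e^{-2L}$, and the sum of the sizes of the terms is $\preceq e^{4L}$. For large $C_0$, a factor $e^L$ absorbs the powers of $d$. ∎

### 5.2 Two Thirds of the Terms Are Necessary

**Theorem 5.4.** *For every $0<\kappa<2/3$ there are $\epsilon>0$ and $d_0$ with the following property. For each $d\ge d_0$, some $Q\in\mathcal P_d$ satisfies $\|Q-x\|_2\ge\epsilon$ for all $x\in\mathcal E_k(\mathbb C)$ with $k\le\kappa d$.*

*Proof.* We construct a polynomial whose Hankel operator has many nearly equal singular values. On $(0,1/4)$ let
$$v(t)=\frac{1-(4t)^m}{\sqrt{t(1-t)}}.$$
Then $v>0$ and $v'<0$, and $\int_0^{1/4}t|v'|=\int_0^{1/4}v\to\pi/3$ as $m\to\infty$. Fix $m$ and a smooth function $0\le\chi\le1$, compactly supported in $(0,1/4)$, such that
$$I=\int t\chi^2|v'|\,dt>\pi\kappa/2.$$
Let $\psi'=v$, and define
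$$f_0=\chi\sqrt{|v'|}\cos(d\psi),\qquad f(t)=f_0(t)+f_0(1-t).$$

Substitute $t=\sin^2(\theta/2)$. On the support of $\chi$, the derivative of $\psi$ with respect to $\theta$ has modulus $1-(4t)^m$, which is bounded away from $1$. By nonstationary phase, the $n$th cosine coefficient of $f$ is $O(n^{-2})$, uniformly for $n>d$. Truncating the cosine series gives a real polynomial $\tilde Q$ in $t$, of degree at most $d$, with $\|\tilde Q-f\|_\infty=O(1/d)$. Since $f$ is bounded independently of $d$, it suffices to bound $\|f-x\|_2$ from below and then divide $\tilde Q$ by a constant.

Let $H_f$ be the operator on $L^2[0,1/2]$ with kernel $f(s+t)$. It is the direct sum of the operator with kernel $f_0(s+t)$ on $[0,1/4]$ and a reflected copy on $[1/4,1/2]$. Its Hilbert–Schmidt norm therefore satisfies
$$\|H_f\|_{\rm HS}^2=2\int tf_0(t)^2dt=I+o(1).$$
Each block is a compression of a reflection followed by convolution with $f_0$. Hence $\|H_f\|\le\sup_{\mathbb R}|\hat f_0|$.

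For each $\xi$, the two phases $\xi t\pm\psi(t)$ in $\hat f_0(d\xi)$ have at most one critical point between them. Its contribution has modulus at most $\frac12\sqrt{2\pi/d}$, because the factor $\sqrt{|v'|}$ cancels the second derivative of the phase. The remainder is $O(1/d)$ uniformly in $\xi$: use stationary phase when $|\xi|$ is in a small compact neighborhood of $v(\operatorname{supp}\chi)$, and integration by parts otherwise. Thus
$$\|H_f\|^2\le(1+o(1))\frac\pi{2d}.$$

Finally, $H_x$ has rank at most $k$, since $e^{\lambda(s+t)}=e^{\lambda s}e^{\lambda t}$. The Eckart–Young theorem gives
$$\tfrac12\|f-x\|_2^2\ge\|H_f-H_x\|_{\rm HS}^2\ge\|H_f\|_{\rm HS}^2-k\|H_f\|^2\ge I-\frac{\pi\kappa}2-o(1).$$
The right side is bounded away from zero for large $d$. ∎

## 6 Conclusion

The number of terms in the Fourier construction of [CKPS16, ZLSD18] is asymptotically optimal among all stable exponential sums, even at small constant error. Allowing growing terms lowers the worst-case count by exactly one third. Such terms become bounded on a fixed horizon after rescaling, so they are admissible in the bounded-basis variant of the FRU described in [ZLSD18, Appendix C].

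We have not determined the optimal dependence of $\epsilon$ on $\kappa$ in the lower bounds, or the second-order term in Theorem 5.1. It would also be interesting to know how fast the permitted growth rate $\Gamma$ must increase with $d$ before a constant fraction of the terms can be saved.

# Appendix

## A Preliminaries

**Hörmander's estimate** [Hör90, Theorem 4.4.2]. Let $\varphi$ be subharmonic on $\mathbb C$, let $z_0\in\mathbb C$, and suppose that $\int|b|^2e^{-\varphi}<\infty$. Then $\bar\partial v=b$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\le\int|b|^2e^{-\varphi}.$$

**Stationary phase** [Hör83, Theorems 7.7.1 and 7.7.5]. Let $\varphi$ be smooth and real on an open interval, and let $A\in C^2$ be supported in a fixed compact subinterval. If $\varphi$ has a single critical point $a$, with $\varphi''(a)\ne0$, then
$$\Big|\int Ae^{id\varphi}\Big|=\sqrt{\frac{2\pi}{d|\varphi''(a)|}}\,|A(a)|+O(\|A\|_{C^2}/d).$$
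If it has none, the integral is $O(\|A\|_{C^2}/d^2)$. Both estimates are uniform over compact families of such phases.

**Bernstein's inequality.** If $Q$ has degree at most $d$ and $|Q|\le1$ on $[-1,1]$, then $|Q(z)|\le e^{dG}$, where $G\ge0$ and $\cosh G=(|z-1|+|z+1|)/2$.

To deduce (4), write $z=s+iy$ with $s=\cosh G\cos\theta$ and $y=\sinh G\sin\theta$. For $|s|<1$ we have $|\cos\theta|\le|s|$, so $G\le\sinh G\le|y|/\sqrt{1-s^2}$. For $|s|\le1+\tau$ we have $1+G^2/2\le\cosh G\le1+\tau+|y|$, so $G\le\sqrt{\eta^2+2|y|}\le\eta+|y|/\eta$.

## B Stable Sums

*Proof of Claim 4.3.* With principal square roots, define
$$\rho_1(z)=\log\Big|\frac{1+\sqrt{1-z^2}}z\Big|-\Re\sqrt{1-z^2}+|\Im z|.$$
This function is continuous off $0$, harmonic off $\mathbb R$, and symmetric under conjugation. It tends to $0$ at infinity. Near $0$ it equals $-\log|z|+|\Im z|$ plus a harmonic function. These facts give the logarithmic upper bound.

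On the real line, $\rho_1(s)=0$ for $|s|\ge1$, and
$$\rho_1(s)=\int_{|s|}^1\frac{\sqrt{1-v^2}}v\,dv\qquad(0<|s|<1).$$
Hence $\rho_1\ge0$ by the minimum principle.

For $y=\Im z>0$, differentiation gives
$$\partial_y\rho_1=1-\Re\sqrt{1-z^{-2}}.$$
The jump of this derivative across $\mathbb R$, together with the singularity at $0$, gives the stated Laplacian with
$$\mu_w(s)=\frac1{\pi w}\Big(1-\sqrt{(1-w^2/s^2)_+}\Big).$$
The power series of $1-\sqrt{1-v}$ has nonnegative coefficients summing to $1$, and begins with $v/2$. Therefore $|1-\sqrt{1-v}|\le(|v|+|v|^2)/2$ for $|v|\le1$. This gives the bound on $\mu_w$. Integrating $\partial_y\rho_w$ upward from $\rho_w(s)=0$ gives (1). ∎

*Proof of Claim 4.5.* The function $\sigma\Im z-u$ is nonnegative and harmonic in the upper half-plane, and its value at $z_0$ is at most $\Im z_0$. Harnack's inequality on the disc of radius $\Im z_0$ about $z_0$ gives $|u(z)-u(z_0)|\le5$ for $|z-z_0|\le1$.

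Let $\chi$ be a translate of a fixed smooth cutoff, supported in $|z-z_0|<1$ and equal to $1$ on $|z-z_0|\le1/2$. Solve $\bar\partial v=\bar\partial\chi/(z-z_0)$ by Hörmander's estimate with $\varphi=2u$, and put
$$F=e^{u(z_0)}\big(\chi-(z-z_0)v\big).$$
Then $F$ is entire. Since $v$ is holomorphic near $z_0$, we have $F(z_0)=e^{u(z_0)}$. Moreover,
$$\int|F|^2e^{-2u}(1+|z-z_0|^2)^{-3}=O(1).$$
The mean value inequality on unit discs and the bound $u\le\sigma|\Im z|$ give the pointwise estimate.

If $\frac1{2\pi}\Delta u\ge[\zeta]$, then $u\le\log|z-\zeta|+\mathrm{const}$ near $\zeta$. So $e^{-2u}$ is not integrable there, which forces $F(\zeta)=0$. ∎

## C Unrestricted Sums

*Proof of Lemma 5.2.* Choose the $b_n$ independently and uniformly from the complex discs $|b_n-a_n|\le\epsilon$.

Consider the polynomial map $(c,z)\mapsto(\sum_jc_jz_j^n)_{n<2m}$ from $\mathbb C^{2m}$ to itself. Its Jacobian is $\prod c_j$ times a confluent Vandermonde determinant, so it is nonzero when the $c_j$ are nonzero and the $z_j$ are distinct. The map is therefore dominant. Almost every $b$ has a representation with nonzero $c_j$ and distinct nonzero $z_j$. By Vandermonde independence this representation is unique up to order, and it depends locally holomorphically on $b$.

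*A large coefficient makes its node sensitive.* For a polynomial $p=\sum_{n<2m}p_nz^n$, let $\|p\|$ be the Euclidean norm of its coefficients. We have
$$\sum_np_nb_n=\sum_ic_ip(z_i).\tag{7}$$
Let $\ell_j$ be the Lagrange polynomial of degree $m-1$ for the node $z_j$. Taking $p=\ell_j$ gives $|c_j|^2\le4m\|\ell_j\|^2$.

Next take $p=(z-z_j)\ell_j^2$, and differentiate (7) in $b$ with $p$ held fixed. This polynomial vanishes at every node. Its derivative is $1$ at $z_j$ and $0$ at the other nodes. Thus $p_n=c_j\,\partial z_j/\partial b_n$.

If $|z_j|\le1$, division by $z-z_j$ gives $\|\ell_j^2\|\le2m\|p\|$. Comparing the $L^2$ and $L^4$ norms on the unit circle gives $\|\ell_j\|^2\le\|\ell_j^2\|$. Together these bounds yield
$$|c_j|\le8m^2\|\nabla_bz_j\|\qquad(|z_j|\le1).\tag{8}$$

*The nodes are not sensitive on average.* The nodes are the roots of
$$\det(b_{i+l+1}-zb_{i+l})_{0\le i,l<m}.$$
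Fix generic values of all coordinates other than $b_n$. For all but finitely many $z$, this determinant is a nonzero polynomial in $b_n$ of degree at most $m$. So each such $z$ is a node for at most $m$ values of $b_n$. The area formula gives
$$\int_{\mathbb C}\ \sum_{j:|z_j|\le1}\Big|\frac{\partial z_j}{\partial b_n}\Big|^2\,d\mathrm{Area}(b_n)\le\pi m.$$
Divide by $\pi\epsilon^2$, average over the other coordinates, sum over $n$, and apply (8). We get
$$\mathbb E\sum_{|z_j|\le1}|c_j|^2\le128m^6/\epsilon^2.$$
Reversing the sequence gives the same bound for $\mathbb E\sum_{|z_j|\ge1}|c_jz_j^{2m-1}|^2$. For some $b$ the two sums total at most $256m^6/\epsilon^2$, which proves the lemma. ∎

*Proof of Lemma 5.3.* After a modulation we may assume that $\mathcal J=[-W/2,W/2]$. Put $D=3\Lambda/r$, $\Omega=W/2+D$ and $h=2\pi/W'$. Then $W'/2=\Omega+D$ and $h\le r$. Let
$$\phi(t)=\frac{\sin\Omega t}{\pi t}e^{-\Lambda t^2/r^2},\qquad\hat\phi(z)=\frac r{\sqrt{4\pi\Lambda}}\int_{-\Omega}^{\Omega}e^{-r^2(z-s)^2/(4\Lambda)}ds.$$
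Gaussian tail bounds give $|\hat\phi-1|\le e^{-2\Lambda}$ on $\mathcal J$, and
$$|\hat\phi(z)|\le\exp\Big(\frac{r^2}{4\Lambda}\big((\Im z)^2-(|\Re z|-\Omega)_+^2\big)\Big).\tag{9}$$

Let $\mathcal G$ be a smallest set of consecutive points of $h\mathbb Z$ that has even cardinality and whose convex hull contains $[-1-2r,1+2r]$. For a function $b$ on $\mathcal G$ and $|t|\le1$, define
$$\mathcal Ib(t)=h\sum_{s\in\mathcal G,\ |t-s|\le r}b(s)\phi(t-s).$$
Then $|\mathcal Ib|\preceq\max_{\mathcal G}|b|$.

*Interpolating one exponential.* Let $e_z(t)=e^{izt}$ with $|\Re z|\le W'/2$, and put $N_z=\max_{\mathcal G}|e_z|$. We claim that some scalar $m_z$ satisfies
$$|\mathcal Ie_z-m_ze_z|\preceq e^{-\Lambda}N_z,\qquad|m_ze_z|\le N_z\qquad\text{on }[-1,1].\tag{10}$$
If $|\Im z|\ge\Lambda/r$, then $|e_z|\le e^{-\Lambda}N_z$ on $[-1-r,1+r]$, and we take $m_z=0$.

Otherwise take $m_z=\hat\phi(z)$. Poisson summation gives
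$$h\sum_{s\in h\mathbb Z}e^{izs}\phi(t-s)=\sum_{l\in\mathbb Z}\hat\phi(z+lW')\,e^{i(z+lW')t}.$$
By (9), the term with index $l\ne0$ on the right is at most $e^{\Lambda/4-9l^2\Lambda/4}N_z$. On the left, a term omitted from $\mathcal Ie_z$ has $|t-s|=vr$ with $v>1$. Its size is
$$\preceq N_ze^{\Lambda(v-2)_+-\Lambda v^2}\le N_ze^{-\Lambda v}.$$
Summing these errors proves the first part of (10). The second follows from (9) and the bound $|e_z|\le e^{-2r|\Im z|}N_z$ on $[-1,1]$.

Integrate (10) against $P$ over $\mathcal J$, and use the bound on $\mathcal I$ for the remaining frequencies. This gives
$$|\mathcal Ip-p|\preceq e^{-2L}\quad\text{on }[-1,1].\tag{11}$$

*Fitting the samples.* The samples of $p$ are $\preceq e^L$. Normalize them to have modulus at most $1$, and put $\epsilon=e^{-3L}$. For part 1, apply Lemma 5.2 with $2m=|\mathcal G|=(2+4r)/h+O(1)$.

For part 2, first replace the samples in $|t|\le1-a$ by zero. Two blocks remain, one at each end of $\mathcal G$, each of length $m\le(a+2r)/h+O(1)$. Let the left block be $a_0,\dots,a_{m-1}$. Take $z_1,\dots,z_m$ to be the $m$th roots of $\epsilon$, and put
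$$c_j=\frac1m\sum_{n<m}a_nz_j^{-n}.$$
The sequence $b_n=\sum_jc_jz_j^n$ equals $a_n$ for $n<m$ and satisfies $b_{n+m}=\epsilon b_n$. Its terms are at most $1/\epsilon$. Treat the right block by reversal, and add the two sequences.

In both cases, undoing the normalization gives an exponential sum $b$ on $\mathcal G$ with the required number of terms. Its terms are $\preceq e^{4L}$, and $\max_{\mathcal G}|p-b|\preceq e^{-2L}$. On $\mathcal G$, each term is a multiple of some $e_z$ with $|\Re z|\le\pi/h=W'/2$. Multiply that term by $m_z$. By (10), the resulting sum has terms $\preceq e^{4L}$ and differs from $\mathcal Ib$ by $\preceq e^{4L-\Lambda}=e^{-2L}$. Since $|\mathcal Ib-\mathcal Ip|\preceq e^{-2L}$, (11) completes the proof. ∎
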